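# SP-CACW Revisited: Convergence with Estimated Bias via Hadamard's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that learns from its peers must decide how much to trust each of them, and it never observes their biases. The SP-CACW algorithm of Kiselman and Levy makes this decision by running Follow The Approximate Leader (FTAL) on estimated costs. Their main theorem bounds its cumulative cost by four times that of the best fixed weighting, plus a logarithmic regret term and an estimation term. We give a one-page proof of this theorem, for the same algorithm and with the stated constants, that includes the regret analysis. The minimum of the FTAL objective dominates the squared distance from a unit triangular matrix to a low-rank matrix, and Hadamard's inequality shows that this distance is large. The proof needs no exp-concavity theory, auxiliary regularizer, matrix inverse or elliptical potential lemma.

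## 1 Introduction

In selfish personalization, one target client uses the gradients of a federation to minimize its own risk. Averaging over peers reduces noise but introduces bias. Kiselman and Levy (2026) measure this trade-off by a quadratic cost on the aggregation weights, and their algorithm SP-CACW learns the weights online. Its guarantee is their Theorem 4.2, *Convergence with Estimated Bias*, which yields the rate $O(\sigma/\sqrt{n_0T})$ when $n_0$ clients share the target's distribution.

Most of the work behind that theorem lies in a citation. The proof checks that the costs are exp-concave, bounds their gradients, and invokes the FTAL regret theorem of Hazan, Agarwal and Kale (2007, Theorem 6). We replace all three steps by a direct argument.

This note makes three contributions:

- We reduce the regret of FTAL to a **single inequality about triangular matrices**, whose proof takes a few lines (Section 3).
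- We deduce the main theorem of Kiselman and Levy **at full strength**. The bound holds on every sample path, has a smaller regret term, and does not require stationary biases (Section 4).
- We **avoid the Euclidean gradient bound** used in the original proof, which can fail by a factor of order $\sqrt M$ for $M$ clients (Remark 4.1).

Appendix A contains the entire proof. The only result it quotes is Hadamard's inequality: the absolute determinant of a real square matrix is at most the product of the Euclidean norms of its columns.

**Related Work.** FTAL and its quadratic lower models are due to Hazan et al. (2007). Their analysis reduces regret to the movement of the leader and then controls this movement in four steps:

1. Add $\varepsilon I$ to the Gram matrix of past gradients.
2. Bound each move using the inverse of that matrix.
3. Sum these bounds with the elliptical potential lemma, a telescoping inequality for log-determinants.
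4. Bound the final determinant through the gradient norms, and tune $\varepsilon$ against the diameter.

The shortest alternatives we know use the analysis of the Online Newton Step (Hazan, 2019) or of proximally regularized leaders (McMahan and Streeter, 2010; Orabona, 2019). They streamline the reduction but retain these four steps. Carpentier et al. (2020) reprove step 3 through eigenvalue increments. For regression with known features, Gaillard et al. (2019) remove the norms from step 4 by whitening. Here all four steps are replaced by Lemma 3.1.

Several of our ingredients are classical. Telescoping the leader's objective with first-order optimality is standard in online learning. Restricting to the kernel of a low-rank matrix is the usual proof of the Eckart–Young theorem. Spectral lower bounds on the distance to low rank are familiar from matrix rigidity (Lokam, 2001), and Alon (2009) and Milo (2026) bound the ranks of perturbed identity and triangular matrices. Our last step, from estimated to true costs, is that of Kiselman and Levy. The step we have not seen elsewhere is the reduction of regret to a triangular matrix in Lemma 3.2.

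## 2 Problem Setup

**Weighted Aggregation.** Clients $i=0,\dots,M-1$ have risks $f^{(i)}$ on $\mathbb R^d$, and client $0$ is the target. In round $t$, client $i$ returns a stochastic gradient $g_t^{(i)}$. Given the past, these gradients are independent and have means $\nabla f^{(i)}(w_t)$. Let $G_t$ be the matrix with columns $g_t^{(i)}$. Starting from a fixed $w_1$, the target updates
$$w_{t+1}=w_t-\eta\,G_t\alpha_t,$$
where $\alpha_t$ lies in the simplex $\Delta_M$ and is chosen before the gradients of round $t$ are drawn.

**Assumption 2.1 (Smoothness).** $\nabla f^{(0)}$ is $L$-Lipschitz.

**Assumption 2.2 (Bounded Variance).** The conditional variance of $g_t^{(i)}$ is at most $(\sigma^{(i)})^2$.

**Assumption 2.3 (Bounded Gradients).** $\|g_t^{(i)}\|\le g_{\max}$ for all $i$ and $t$.

All three are assumed by Kiselman and Levy; for the third, see their Section 4.3 and Appendix D.1.

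**Costs.** Let $B_t$ and $\widehat B_t$ be the matrices whose columns are the true and estimated biases,
$$b_t^{(i)}=\nabla f^{(i)}(w_t)-\nabla f^{(0)}(w_t),\qquad \widehat b_t^{(i)}=\frac1t\sum_{s\le t}\big(g_s^{(i)}-g_s^{(0)}\big).$$
The estimate is their moving average with schedule $1/t$. The true and estimated costs are
$$\mathcal L_t(\alpha)=\|B_t\alpha\|^2+\eta L\|G_t\alpha\|^2,\qquad \widehat{\mathcal L}_t(\alpha)=\|\widehat B_t\alpha\|^2+\eta L\|G_t\alpha\|^2 .$$
The estimation error is $\xi_t=B_t-\widehat B_t$, and $\|\xi_t\|$ denotes its largest column norm. This is at most both the operator norm and the Frobenius norm, so Theorem 4.1 also holds with either of those. We write
$$K=(4+\eta L)g_{\max}^2,\qquad \gamma=\frac1{2K},$$
so that $\gamma$ is their curvature constant.

**The Weight Update.** Let $r_t(\alpha)=\langle\nabla\widehat{\mathcal L}_t(\alpha_t),\alpha-\alpha_t\rangle$. FTAL with parameter $\beta>0$ starts at any $\alpha_1\in\Delta_M$ and sets
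$$\alpha_{t+1}\in\arg\min_{\alpha\in\Delta_M}\ \sum_{s\le t}\Big(r_s(\alpha)+\frac\beta2\,r_s(\alpha)^2\Big).\tag{1}$$
SP-CACW uses $\beta=\frac12\min\{1/(4G_{\mathcal L}D),\gamma\}$ with $D=\sqrt2$. Kiselman and Levy take $G_{\mathcal L}=2K$ in their text and $G_{\mathcal L}=(4+2L\eta)g_{\max}^2$ in their regret term. Both values lie in $[K,2K]$, so in either case
$$\frac{\gamma}{8\sqrt2}\le\beta\le\frac{\gamma}{4\sqrt2}.\tag{2}$$

## 3 Our Basic Approach

**Design Philosophy: Bounding All Rounds at Once.** Completing the square turns (1) into least squares. The leader minimizes $\sum_{s\le t}h_s^2$, where $h_s=1+\beta r_s$ is affine and $h_s(\alpha_s)=1$. On these squared losses the learner pays exactly $T$ in total, so it suffices to show that every fixed point pays nearly $T$.

To do so, we record in one $T\times T$ matrix how each move of the leader changes each function $h_s$. The moves lie in $\mathbb R^M$, so this matrix has rank at most $M$. The next lemma says that such a matrix cannot cancel much of a bounded matrix of determinant one (proof in Appendix A.1).

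**Lemma 3.1 (Distance to Low Rank).** *Let $W$ and $X$ be real $T\times T$ matrices. Suppose that $\det W=1$, that the entries of $W$ lie in $[-1,1]$, and that $X$ has rank $k$. Then*
$$\|W+X\|_F^2\ge T-k(1+2\log T).$$

We apply it with the unit triangular matrix $W$ that erases the entries of $X$ below the diagonal. The squared norm of column $t$ of $W+X$ is then a lower bound on the growth of the leader's objective in round $t$ (proof in Appendix A.2).

**Lemma 3.2 (Least-Squares Leaders).** *Let $h_1,\dots,h_T$ be affine functions on $\mathbb R^M$, each varying by at most $1$ over $\Delta_M$, and let $F_t=\sum_{s\le t}h_s^2$. Let $\alpha_1,\dots,\alpha_{T+1}\in\Delta_M$. Suppose that, for every $t\le T$, we have $h_t(\alpha_t)=1$ and $\alpha_{t+1}$ minimizes $F_t$ over $\Delta_M$. Then*
$$\min_{\Delta_M}F_T\ge T-M(1+2\log T).$$

## 4 Our Approach with Estimated Biases

The estimated cost is a squared norm, so expanding the square compares it directly with $h_t^2$. This gives the main theorem (proof in Appendix A.3).

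**Theorem 4.1 (Convergence with Estimated Bias).** *Let Assumption 2.3 hold, and let the weights follow (1) with $0<\beta\le\gamma/2$. Then, on every sample path and for every $\alpha^*\in\Delta_M$,*
$$\sum_{t=1}^T\mathcal L_t(\alpha_t)\le4\sum_{t=1}^T\mathcal L_t(\alpha^*)+\frac{M(1+2\log T)}{\beta}+6\sum_{t=1}^T\|\xi_t\|^2.\tag{3}$$
*If also $\beta\ge\gamma/64$, and in particular for SP-CACW, then*
$$\mathbb E\sum_{t=1}^T\mathcal L_t(\alpha_t)\le4\,\mathbb E\sum_{t=1}^T\mathcal L_t(\alpha^*)+2R_T+6\sum_{t=1}^T\mathbb E\|\xi_t\|^2,\tag{4}$$
*where $R_T=64\big(1/\gamma+\sqrt2\,(4+2L\eta)g_{\max}^2\big)M(1+\log T)$.*

**Discussion.** Inequality (4) is Theorem 4.2 of Kiselman and Levy, with the expectation of the comparator's random cost written out. Since (3) holds pathwise, $\alpha^*$ may be chosen in hindsight. Their remaining hypotheses (smoothness, bounded variance and stationary bias) are needed only to convert (4) into a rate.

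Their appendix sometimes uses $\mathbb E_t\|G_t\alpha\|^2$ in place of $\|G_t\alpha\|^2$ in both costs, where $\mathbb E_t$ conditions on the past. Our proof covers that version too: replace $G_t$ in the costs by $(\mathbb E_t[G_t^\top G_t])^{1/2}$, whose columns also have norm at most $g_{\max}$.

**Remark 4.1 (The Gradient Bound).** The original proof uses the bound $\|\nabla\widehat{\mathcal L}_t\|\le2K$ on $\Delta_M$, which is false in general. Suppose that in round one the target returns $g$, with $\|g\|=g_{\max}$, and that $m$ peers return $-g$. At the vertex of any such peer, $m$ coordinates of $\nabla\widehat{\mathcal L}_1$ equal $2K$, so its norm is at least $2K\sqrt m$. Lemma 3.2 needs only the variation of $r_t$ over the simplex, which is at most $4K$ for every $M$. The theorem is therefore true with the constant that Kiselman and Levy state.

### 4.1 Illustrative Case Study: An Unbiased Cluster

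For completeness, we recover their convergence rate (proof in Appendix B). Write
$$\mathrm{err}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f^{(0)}(w_t)\|^2,\qquad \delta_1=f^{(0)}(w_1)-\inf f^{(0)},$$
and suppose that $0<\delta_1<\infty$.

**Corollary 4.2 (Cluster Rate).** *Let Assumptions 2.1–2.3 hold, and let $B_t=B$ for all $t$. Suppose that $n_0$ clients have zero bias and $\sigma^{(i)}\le\sigma$. With $\eta=\min\{1/(8L),\sqrt{\delta_1n_0/(2L\sigma^2T)}\}$, SP-CACW satisfies*
$$\mathrm{err}_T=O\left(\sigma\sqrt{\frac{L\delta_1}{n_0T}}+\frac{L\delta_1+Mg_{\max}^2(1+\log T)}{T}\right),$$
*with an absolute implied constant.*

## 5 Conclusion

The guarantee of SP-CACW follows from first-order optimality, the fact that a unit triangular matrix has determinant one, and Hadamard's inequality. The number of clients enters the regret only as the rank of a matrix. The argument uses no norm on the weights, which is why it needs neither a gradient bound nor a diameter.

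## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.
- A. Carpentier, C. Vernade and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.
- P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019. arXiv:1805.11386.
- E. Hazan. Introduction to online convex optimization. arXiv:1909.05207, 2019.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.
- Y. Kiselman and K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322, 2026.
- S. V. Lokam. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. *Journal of Computer and System Sciences*, 63:449–473, 2001.
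- H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010. arXiv:1002.4908.
- T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.
- F. Orabona. Online learning: a modern introduction using convex optimization. arXiv:1912.13213, 2019.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Lemma 3.1

Choose an orthonormal basis $e_1,\dots,e_T$ of $\mathbb R^T$ with $Xe_j=0$ for $j>k$, and let $a_j=\|We_j\|^2$. Then $0<a_j\le\|W\|_F^2\le T^2$. Hadamard's inequality, applied to the matrix with columns $We_j$, gives $\sum_j\log a_j\ge0$. Using $a\ge1+\log a$,
$$\|W+X\|_F^2\ \ge\ \sum_{j>k}a_j\ \ge\ T-k+\sum_{j>k}\log a_j\ \ge\ T-k-\sum_{j\le k}\log a_j\ \ge\ T-k-2k\log T.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

For $1\le s,t\le T$, define
$$X_{st}=h_s(\alpha_{t+1})-h_s(\alpha_t)=\langle\nabla h_s,\alpha_{t+1}-\alpha_t\rangle .$$
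Then $|X_{st}|\le1$, and $X$ has rank at most $M$.

The point $\alpha_t$ minimizes $F_{t-1}$ over $\Delta_M$, where $F_0=0$. Hence $\langle\nabla F_{t-1}(\alpha_t),\alpha_{t+1}-\alpha_t\rangle\ge0$, and expanding the squares gives
$$F_{t-1}(\alpha_{t+1})\ge F_{t-1}(\alpha_t)+\sum_{s<t}X_{st}^2 .$$
Adding $h_t(\alpha_{t+1})^2=(1+X_{tt})^2$ to both sides, we obtain
$$F_t(\alpha_{t+1})-F_{t-1}(\alpha_t)\ \ge\ \sum_{s<t}X_{st}^2+(1+X_{tt})^2.\tag{5}$$

Let $W$ be lower triangular, with $W_{tt}=1$ and $W_{st}=-X_{st}$ for $s>t$. It has determinant one and entries in $[-1,1]$. The right side of (5) is the squared norm of column $t$ of $W+X$. Summing over $t$ and applying Lemma 3.1,
$$\min_{\Delta_M}F_T=F_T(\alpha_{T+1})\ \ge\ \|W+X\|_F^2\ \ge\ T-M(1+2\log T).\qquad\blacksquare$$

### A.3 Proof of Theorem 4.1

**Step 1: FTAL satisfies Lemma 3.2.** Write $\widehat{\mathcal L}_t(\alpha)=\|A_t\alpha\|^2$, where $A_t$ stacks $\widehat B_t$ on top of $\sqrt{\eta L}\,G_t$. Since $\|\widehat b_t^{(i)}\|\le2g_{\max}$, each column of $A_t$ has norm at most $\sqrt K$, and so $\|A_t\alpha\|\le\sqrt K$ on $\Delta_M$. For $\alpha,\alpha'\in\Delta_M$, therefore,
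$$|r_t(\alpha)-r_t(\alpha')|=2\,|\langle A_t\alpha_t,A_t(\alpha-\alpha')\rangle|\le2\sqrt K\,\|A_t(\alpha-\alpha')\|\le4K.\tag{6}$$
As $\beta\le1/(4K)$, the affine function $h_t=1+\beta r_t$ varies by at most $1$ over $\Delta_M$, and $h_t(\alpha_t)=1$. Moreover $r_t+\frac\beta2r_t^2=(h_t^2-1)/(2\beta)$, so the update (1) minimizes $F_t$. Thus Lemma 3.2 applies.

**Step 2: Estimated costs.** Taking $\alpha=\alpha^*$ and $\alpha'=\alpha_t$ in (6) gives $\frac\beta2r_t(\alpha^*)^2\le\|A_t(\alpha^*-\alpha_t)\|^2$. Hence
$$\widehat{\mathcal L}_t(\alpha^*)-\widehat{\mathcal L}_t(\alpha_t)=r_t(\alpha^*)+\|A_t(\alpha^*-\alpha_t)\|^2\ \ge\ \frac{h_t(\alpha^*)^2-1}{2\beta}.$$
Summing over $t$ and using Lemma 3.2,
$$\sum_{t=1}^T\widehat{\mathcal L}_t(\alpha_t)-\sum_{t=1}^T\widehat{\mathcal L}_t(\alpha^*)\ \le\ \frac{T-F_T(\alpha^*)}{2\beta}\ \le\ \frac{M(1+2\log T)}{2\beta}.\tag{7}$$

**Step 3: True costs.** On $\Delta_M$ we have $\|\xi_t\alpha\|\le\|\xi_t\|$. The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ then gives
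$$\mathcal L_t(\alpha_t)\le2\widehat{\mathcal L}_t(\alpha_t)+2\|\xi_t\|^2,\qquad \widehat{\mathcal L}_t(\alpha^*)\le2\mathcal L_t(\alpha^*)+2\|\xi_t\|^2 .$$
Combining these with (7) proves (3). If $\beta\ge\gamma/64$, which by (2) includes SP-CACW, the middle term of (3) is at most $128M(1+\log T)/\gamma\le2R_T$. Taking expectations proves (4). $\blacksquare$

## Appendix B. Proof Regarding the Cluster Example in Section 4.1

This derivation follows Kiselman and Levy and is not used in the proof of Theorem 4.1.

Write $v_t=\nabla f^{(0)}(w_t)$. Since $\alpha_t$ depends only on the past, $\mathbb E_t[G_t\alpha_t]=v_t+B\alpha_t$. Smoothness and the inequality $-2\langle v_t,B\alpha_t\rangle\le\|v_t\|^2+\|B\alpha_t\|^2$ give
$$\mathbb E_tf^{(0)}(w_{t+1})\le f^{(0)}(w_t)-\frac\eta2\|v_t\|^2+\frac\eta2\,\mathbb E_t\mathcal L_t(\alpha_t).$$
Summing over $t$ yields their Theorem 3.1, here for adaptive weights:
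$$\mathrm{err}_T\le\frac{2\delta_1}{\eta T}+\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L_t(\alpha_t).\tag{8}$$

By stationarity, each column of $\xi_t$ is an average of $t$ martingale differences, each with second moment at most $4g_{\max}^2$. Summing over the columns gives $\mathbb E\|\xi_t\|^2\le4Mg_{\max}^2/t$.

Let $\alpha^*$ be uniform on the $n_0$ unbiased clients. Conditional independence gives $\mathbb E\,\mathcal L_t(\alpha^*)\le\eta L\,(\mathbb E\|v_t\|^2+\sigma^2/n_0)$. Substituting (4) into (8) and using $\eta L\le1/8$,
$$\mathrm{err}_T\le\frac{2\delta_1}{\eta T}+\frac12\,\mathrm{err}_T+\frac{4\eta L\sigma^2}{n_0}+O\left(\frac{Mg_{\max}^2(1+\log T)}{T}\right).$$
Since $\mathrm{err}_T\le g_{\max}^2$ is finite, we may subtract $\frac12\mathrm{err}_T$ from both sides. The choice of $\eta$ gives
$$\frac{2\delta_1}{\eta T}+\frac{4\eta L\sigma^2}{n_0}\le\frac{16L\delta_1}{T}+4\sigma\sqrt{\frac{2L\delta_1}{n_0T}},$$
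which proves Corollary 4.2. $\blacksquare$
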